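\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\renewcommand{\phi}{\varphi}
\newcommand{\dia}[1]{\langle #1\rangle}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\Act}{\mathsf{Act}}
\newcommand{\Sub}{\mathsf{Sub}}
\newcommand{\Koz}{\mathsf{Koz}}
\newcommand{\KS}{\mathsf{Koz}^{\sharp}}
\newcommand{\F}{\mathsf{F}}
\newcommand{\B}{\mathsf{B}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\sym}{^{\leftrightarrow}}
\newcommand{\claim}[1]{\smallskip\noindent\underline{Claim #1}:}

\title{Axiomatising the two-way modal $\mu$-calculus over finite models}
\author{Claude}
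\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The two-way modal $\mu$-calculus has formulas that hold in all finite models
but fail in infinite ones. We determine axioms that, added to Kozen's proof
system, derive all of them.

We extend regular programs with one new operator $\sharp$ and give every
program a forward and a backward modality, both definable in the
$\mu$-calculus. Kozen's system with the converse law for these programs is
sound and complete for finite models. It needs no new inference rule.

We then show that these laws form a strict hierarchy according to the nesting
of $\sharp$. Consequently, no finite set of axiom schemes added to Kozen's
system axiomatises finite validity, even if the schemes have variables for
regular programs. In particular, the principle that an infinite forward path
yields an infinite backward path does not suffice.
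\end{abstract}

\section{Introduction}

\paragraph{The modal $\mu$-calculus}
Kozen~\cite{Koz83} proposed a Hilbert system $\Koz$ for the modal
$\mu$-calculus, consisting of basic modal logic, a fixpoint axiom and Park's
induction rule. Walukiewicz~\cite{Wal00} proved it complete. By the finite
model property~\cite{Koz88}, the same system axiomatises validity on finite
models.

\paragraph{The two-way $\mu$-calculus}
The last statement breaks down once every action $a$ has a converse
$\breve a$. Write $\Delta a$ for $\nu x.\dia{a}x$. The formula
\begin{equation}\label{eq.rev}
\Delta a\to\dia{a^*}\Delta\breve a
\end{equation}
holds in all finite models, since an infinite path there runs into a cycle.
It fails on the natural numbers with successor. So the two-way
$\mu$-calculus has two notions of validity. Both are decidable, by
Vardi~\cite{Var98} and Boja\'nczyk~\cite{Boj02} respectively.

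The proof systems in \cite{AJL19,AELMV,RV23,KV25} concern validity on all
models. Kloibhofer \& Venema~\cite{KV25} use theirs to prove Craig
interpolation, and they ask what happens for the consequence relation given
by finite models.

\smallskip
\textbf{Our goal} is to find the laws of that consequence relation, and to
settle whether finitely many of them suffice.

\paragraph{Reversing paths}
An obvious candidate is \eqref{eq.rev} with an arbitrary regular program in
place of $a$. We call this scheme \emph{path reversal}. Similar rules for
reversing cycles capture finite reasoning for unary inclusion and functional
dependencies~\cite{CKV90} and for Horn description logics~\cite{ILS14}.

For the $\mu$-calculus it turns out that reversal has to be nested. We
introduce a program operator $\sharp$ for this purpose. Each program $\pi$
gets a forward modality $\F_\pi$ and a backward modality $\B_\pi$, and its
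\emph{converse law} is
\[
\phi\to\neg\F_\pi\neg\B_\pi\phi .
\]
For $\pi=a$ this is the usual axiom $\phi\to[a]\dia{\breve a}\phi$. Let $\KS$
be $\Koz$ with all converse laws. Let $\KS_h$ be $\Koz$ with those laws in
which $\sharp$ is nested at most $h$ times. Our results hold for every finite
non-empty set of actions with converses.

\begin{theorem}\label{thm.complete}
A formula of the two-way $\mu$-calculus holds in all finite models iff it is
derivable in $\KS$.
\end{theorem}

\begin{theorem}\label{thm.nonfinite}
\begin{enumerate}
\item For every $h$, the system $\KS_{h+1}$ is strictly stronger than $\KS_h$.
\item $\Koz$ with the usual converse axioms and path reversal is incomplete
for finite models.
\item No extension of $\Koz$ by finitely many axiom schemes, with variables
for formulas and for regular programs, is sound and complete for finite
models.
\end{enumerate}
\end{theorem}

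Theorem~\ref{thm.nonfinite} is about adding axioms, and makes no claim about
systems with further rules. Its third part depends on the particular shape of
the axioms in Theorem~\ref{thm.complete}.

\paragraph{Our proofs}
By Walukiewicz's theorem, a consistent formula is true in a finite structure
$\G$ in which $a$ and $\breve a$ are unrelated. We unravel $\G$ and add the
missing converse edges. The result can be folded into a finite model provided
that least fixpoints are unfolded only boundedly often. The difficulty is that
a match may walk back along an arbitrarily long path of $\G$.

Using trace atoms we reduce this to a question about runs of a parity
automaton on such paths. A factorisation theorem from the theory of regular
cost functions describes each path by one of finitely many programs. The
converse law for that program then provides a run of bounded cost.

For Theorem~\ref{thm.nonfinite} we give, for each $h$, an explicit infinite
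model of $\KS_h$ that refutes a law of $\KS_{h+1}$.

\paragraph{Related work}
The closest earlier work is that of Boja\'nczyk~\cite{Boj02}, who
characterises finite satisfiability by bounded signatures on trees.
Section~\ref{sec.bounded} develops his idea in the form that we need. It uses
the signatures of Streett \& Emerson~\cite{SE89} and Vardi's
automata~\cite{Var98}, presented through the trace atoms and trails
of~\cite{RV23,KV25}. See~\cite{BCKPV14} for related constructions on two-way
cost automata. The operator $\sharp$ is modelled on stabilisation, which goes
back to Leung and Simon and was developed by Kirsten~\cite{Kir05} and
Colcombet~\cite{Col13}.

Over arbitrary models, Enqvist~\cite{Enq17} axiomatises certain flat fixpoint
logics with converse. Tamura~\cite{Tam26} reduces completeness for the hybrid
$\mu$-calculus to Walukiewicz's theorem. We neither use nor treat the
completeness of Hilbert systems for the two-way $\mu$-calculus over arbitrary
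models.

\section{Preliminaries}

\subsection{Two-way modal $\mu$-calculus}

\paragraph{Syntax}
Fix infinitely many letters, and a finite non-empty set $\Act$ of actions
with an involution $a\mapsto\breve a$ such that $a\ne\breve a$. Formulas are
built from $\bot$, $\top$ and literals $p,\bar p$ by $\lor$, $\land$,
$\dia a$, $[a]$, $\mu x$ and $\nu x$. A bound letter must occur positively.
Negation is defined by duality, and substitution avoids capture.

\paragraph{Semantics}
A \emph{loose model} is a Kripke model with an arbitrary relation $R_a$ for
each action. It is a \emph{model} if $R_{\breve a}$ is the converse of $R_a$
for all $a$. We write $\sem\phi$ for the set of points where $\phi$ is true.
A formula \emph{holds in} a loose model if it is true at every point. It is
\emph{finitely valid} if it holds in all finite models.

\paragraph{Kozen's system}
The axioms of $\Koz$ are all instances of propositional tautologies, of the
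normality axioms for each $[a]$, and of $\phi[\mu x.\phi/x]\to\mu x.\phi$. Its
rules are modus ponens, necessitation, and Park's rule: from
$\phi[\psi/x]\to\psi$ infer $\mu x.\phi\to\psi$. The formulas that hold in a
given loose model are closed under these rules.

\begin{fact}\label{fact.wal}
Let $\Gamma$ be a finite set of formulas. If $\neg\phi$ is not derivable in
$\Koz$ with $\Gamma$ as extra axioms, then there is a finite loose model in
which $\Gamma$ holds and $\phi$ is true at some point.
\end{fact}

Indeed, $\phi\land\nu x.(\bigwedge\Gamma\land\bigwedge_a[a]x)$ is then
$\Koz$-consistent. So it is satisfiable in a loose model~\cite{Wal00}, hence
in a finite one~\cite{Koz88}, and we take the generated submodel.

\paragraph{Trees}
A \emph{tree} is a loose model $\T$ whose edges form a rooted directed tree,
each edge lying in exactly one relation. Adding an $\breve a$-edge opposite to
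each $a$-edge gives a model $\T\sym$.

For a point $v$ of a loose model $\G$, let $\T_v$ be the unravelling of $\G$
from $v$ in which every edge is taken twice. Thus a node lying over $u$ has
two $a$-children over each $a$-successor of $u$. Let $\widehat\G$ be the
disjoint union of the models $\T_v\sym$. For a set $X$ of points of $\G$, let
$\widehat X$ be the set of nodes lying over $X$.

\subsection{Automata}

An \emph{automaton} $\A$ has a finite set $Q$ of states, some of them initial,
a transition relation $\delta\subseteq Q\times\Act\times Q$, and a priority
map $\Omega:Q\to\mathbb N$. Each state $q$ also has a finite set of literals
and a set of \emph{demands}. A demand is a set of pairs $(a,q')$ with
$(q,a,q')\in\delta$.

The \emph{acceptance game} on a loose model is played from pairs $(q,v)$.
Player $\exists$ loses if a literal of $q$ is false at $v$. Otherwise
$\forall$ has two options.
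\begin{itemize}
\item He picks an edge $vR_av'$, and $\exists$ answers with a state $q'$ such
that $(q,a,q')\in\delta$.
\item He picks a demand of $q$, and $\exists$ answers with a pair $(a,q')$ in
it and an edge $vR_av'$.
\end{itemize}
The match continues from $(q',v')$. A player who is stuck loses. An infinite
match is won by $\exists$ iff the largest priority seen infinitely often is
even. We say that $\A$ \emph{accepts} $v$ if she wins from $(q,v)$ for some
initial $q$.

We use two standard facts~\cite{BW18}. First, $\exists$ has a single
positional strategy that wins from all her winning positions. Second, for each
$q$ there is a formula that is true at a point $v$ of a loose model iff she
wins from $(q,v)$.

The \emph{cost} of a sequence of priorities is the supremum, over odd $k$, of
the number of occurrences of $k$ in a factor with no priority above $k$. Cost
is subadditive under concatenation. A winning strategy has cost at most $N$ if
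all its matches do. On a finite loose model $\G$, a positional winning
strategy has cost at most $|Q|\cdot|\G|$, since it allows no cycle whose
largest priority is odd.

\section{The proof system}

\emph{Programs} are given by
\[
\pi::=a\mid\phi?\mid\pi;\pi\mid\pi+\pi\mid\pi^*\mid\pi^\sharp .
\]
The \emph{height} of a program is its nesting depth of $\sharp$; tests have
height $0$. Programs of height $0$ are \emph{regular}. We introduce the
following abbreviations, with $y$ fresh.
\begin{align*}
\F_a\phi&=\dia a\phi & \B_a\phi&=\dia{\breve a}\phi\\
\F_{\psi?}\phi&=\psi\land\phi & \B_{\psi?}\phi&=\psi\land\phi\\
\F_{\pi;\rho}\phi&=\F_\pi\F_\rho\phi & \B_{\pi;\rho}\phi&=\B_\rho\B_\pi\phi\\
\F_{\pi+\rho}\phi&=\F_\pi\phi\lor\F_\rho\phi &
  \B_{\pi+\rho}\phi&=\B_\pi\phi\lor\B_\rho\phi\\
\F_{\pi^*}\phi&=\mu y.(\phi\lor\F_\pi y) &
  \B_{\pi^*}\phi&=\mu y.(\phi\lor\B_\pi y)\\
\F_{\pi^\sharp}\phi&=\nu y.(\phi\land\F_\pi y) &
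  \B_{\pi^\sharp}\phi&=\nu y.(\B_{\pi^*}\phi\land\B_\pi y)
\end{align*}
We also write $\F_\pi$ and $\B_\pi$ for the monotone operators that they
define on the subsets of a loose model. In a model, a regular program denotes
a relation, and $\F_\pi$ and $\B_\pi$ are the diamonds of this relation and of
its converse.

\begin{definition}
A \emph{converse law} is a formula $\phi\to\neg\F_\pi\neg\B_\pi\phi$. Its
height is that of $\pi$. The system $\KS$ extends $\Koz$ with all converse
laws, and $\KS_h$ extends it with those of height at most $h$.
\end{definition}

For example, let $\rho$ be regular with converse $\breve\rho$. For
$\phi=\top$, the law for $\rho^\sharp$ says that every infinite $\rho$-path
meets a point satisfying $\Delta\breve\rho$. So path reversal holds in every
model in which the laws of height $1$ hold.

\begin{lemma}[Soundness]\label{lem.sound}
Every theorem of $\KS$ is finitely valid.
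\end{lemma}
\begin{proof}
It suffices to show that in a finite model $u\in\F_\pi Y$ implies
$Y\cap\B_\pi\{u\}\ne\emptyset$. The converse law follows by taking for $Y$ the
complement of $\B_\pi\sem\phi$.

We use induction on $\pi$. Actions, tests, sums and compositions are
immediate. For $\pi^*$, the set of those $u$ with
$Y\cap\B_{\pi^*}\{u\}\ne\emptyset$ contains $Y$, and by the induction
hypothesis it is closed under $\F_\pi$.

Let $u\in Y':=\F_{\pi^\sharp}Y$. Since $Y'\subseteq Y\cap\F_\pi Y'$, the
induction hypothesis gives points $u=u_0,u_1,\dots$ of $Y'$ with
$u_{i+1}\in\B_\pi\{u_i\}$. By finiteness $u_j=u_l$ for some $j<l$. The set
$J=\{u_j,\dots,u_l\}$ is included in $\B_{\pi^*}\{u\}\cap\B_\pi J$. Hence
$J\subseteq Y\cap\B_{\pi^\sharp}\{u\}$.
\end{proof}

\section{Bounded strategies}\label{sec.bounded}

\subsection{Bounded strategies and finite models}

We assume that the bound letters of $\phi$ are distinct from each other and
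from its free letters. Let $\Sub(\phi)$ be its set of subformula occurrences,
and put $|\phi|=|\Sub(\phi)|$. The \emph{evaluation game} on a model has
positions $(\psi,s)$ with $\psi\in\Sub(\phi)$, and the usual Boolean and modal
moves. From a fixpoint formula it moves to the body, and from a bound letter
to its binding formula.

\begin{definition}
A \emph{strategy for $\phi$} is a subgraph $\sigma$ of this game such that
\begin{itemize}
\item no position of $\sigma$ carries $\bot$ or a false literal;
\item at each of its $\lor$- and $\dia a$-positions, $\sigma$ has at least one
move;
\item at each of its other positions, $\sigma$ has all moves.
\end{itemize}
It \emph{covers} $X$ if it contains $(\phi,s)$ for all $s\in X$.

Let $\xi$ be a $\mu$-subformula of $\phi$. A \emph{$\xi$-path} is a path in
$\sigma$ all of whose formulas lie in $\Sub(\xi)$. Its moves from $\xi$ to the
body of $\xi$ are \emph{marked}, and their number is its \emph{weight}. The
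strategy is \emph{$n$-bounded} if, for all $\xi$, all $\xi$-paths have weight
at most $n$. It is \emph{bounded} if this holds for some $n$.
\end{definition}

By the adequacy of the evaluation game, $\phi$ is true at every point covered
by a bounded strategy.

For a position $p$ of a bounded strategy, let $c_\xi(p)$ be the largest weight
of a $\xi$-path from $p$. The \emph{signature} of $p$ lists the numbers
$c_\xi(p)$ for the $\mu$-subformulas $\xi$ containing the formula of $p$,
outermost first. Along a move within $\Sub(\xi)$, neither $c_\xi$ nor any
earlier entry increases. If the move is marked, $c_\xi$ decreases.

\begin{lemma}\label{lem.finite}
If some bounded strategy for $\phi$ covers a point of a model, then $\phi$ is
true at a point of a finite model.
\end{lemma}
\begin{proof}
Identify two points if they agree on the free letters of $\phi$ and carry the
same formulas in the strategy, with the same signatures. With the images of
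the relations, the quotient is a finite model.

The image of the strategy is a strategy. In particular, an $a$-edge leaving a
class comes from an edge at some member of that class, and this member carries
all the box formulas of the class. The numbers $c_\xi$ are well defined on the
quotient and still behave as above. So the image is bounded.
\end{proof}

\begin{lemma}\label{lem.image}
Let $g$ be a bounded morphism between models. If an $n$-bounded strategy for
$\phi$ covers $X$, then an $(n+1)^{|\phi|}$-bounded strategy covers $g[X]$.

Consequently, if each point of a set is covered by some $n$-bounded strategy,
then one bounded strategy covers the whole set.
\end{lemma}
\begin{proof}
Take the images of all positions of the strategy. For each image choose a
preimage with lexicographically least signature, and use the images of the
moves of that preimage. As $g$ is a bounded morphism, this is a strategy.

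Along one of its $\xi$-paths, consider the chosen signatures truncated after
$c_\xi$. They never increase lexicographically, and they decrease at each
marked move. This gives the bound. For the second statement, map a disjoint
union of copies of the model onto the model.
\end{proof}

\subsection{Tracking automaton}

\begin{proposition}\label{prop.aut}
For every formula $\theta$ there are an automaton $\A_\theta$ and a function
$f:\mathbb N\to\mathbb N$ with the following properties, for every tree $\T$
with root $r$.
\begin{enumerate}
\item If a bounded strategy for $\theta$ on $\T\sym$ covers $r$, then
$\A_\theta$ accepts $r$ in $\T$.
\item If $\A_\theta$ accepts $r$ in $\T$ by a strategy of cost at most $N$,
then an $f(N)$-bounded strategy for $\theta$ on $\T\sym$ covers $r$.
\end{enumerate}
\end{proposition}
\begin{proof}
A \emph{label} describes a strategy at a node $t$. It consists of
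\begin{itemize}
\item a set $D\subseteq\Sub(\theta)$;
\item three sets of pairs of subformulas: the \emph{local} moves at $t$, the
\emph{outward} moves from the parent to $t$, and the \emph{inward} moves from
$t$ to the parent;
\item a set of \emph{trace atoms} $\psi\rightsquigarrow^b_\xi\chi$, where $\xi$
is a $\mu$-subformula, $\psi,\chi\in D\cap\Sub(\xi)$ and $b\in\{0,1\}$.
\end{itemize}
An atom stands for a $\xi$-path from $(\psi,t)$ to $(\chi,t)$, and $b=1$
indicates positive weight. We require the following.
\begin{itemize}
\item[(L1)] $\bot\notin D$. The local moves are non-modal moves between
members of $D$. They include at least one move from each disjunction in $D$,
and all moves from the other non-modal members of $D$.
\item[(L2)] The $\xi$-atoms include $\psi\rightsquigarrow^0_\xi\psi$ for all
$\psi\in D\cap\Sub(\xi)$. They include every local move within $\Sub(\xi)$,
with $b=1$ iff the move is marked. They are closed under composition, taking
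the maximum of the bits. None has the form $\psi\rightsquigarrow^1_\xi\psi$.
\end{itemize}
A label $\ell'$ with set $D'$ \emph{may follow} a label $\ell$ with set $D$
\emph{along $a$} if the following hold.
\begin{itemize}
\item[(E1)] The outward moves of $\ell'$ have the form $(\dia a\psi,\psi)$ or
$([a]\psi,\psi)$. They lead from $D$ to $D'$, and there is one from each
$[a]\psi\in D$. The same holds for the inward moves of $\ell'$, with
$\breve a$ for $a$ and with $D$ and $D'$ exchanged.
\item[(E2)] If an outward move, a $\xi$-atom of $\ell'$ and an inward move
compose within $\Sub(\xi)$, then the resulting atom, with the same bit, is in
$\ell$. Likewise an inward move, a $\xi$-atom of $\ell$ and an outward move
give an atom of $\ell'$. The moves meant here are those of $\ell'$.
\end{itemize}

A \emph{trail} on a finite or infinite sequence of labels picks a $\xi$-atom
from each label, for a fixed $\xi$, in one of two ways. In an outward trail,
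the target of each atom is linked to the source of the next one by an outward
move. In an inward trail, the target of each atom but the first is linked to
the source of the previous one by an inward move. The weight of a trail is the
sum of its bits.

An infinite sequence of labels is \emph{bad} if some suffix carries a trail of
infinite weight. A B\"uchi automaton can guess either kind of trail from left
to right. So there is a deterministic parity automaton $\mathbb D$ accepting
exactly the sequences that are not bad.

The states of $\A_\theta$ are pairs $(\ell,d)$ of a label and a state of
$\mathbb D$. Such a state has the priority of $d$ and the literals occurring
in the set $D$ of $\ell$ (bound letters do not count as literals). There is an
$a$-transition to $(\ell',d')$ if $\ell'$ may follow $\ell$ along $a$ and
$\mathbb D$ goes from $d$ to $d'$ on $\ell'$. Each $\dia a\psi\in D$ without
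an inward move in $\ell$ gives a demand. It consists of the $a$-transitions to
labels with an outward move from $\dia a\psi$. Finally, $(\ell,d)$ is initial
if $\theta\in D$, the label $\ell$ has no outward or inward moves, and $d$ is
the state of $\mathbb D$ after reading $\ell$.

For (1), label each node by the positions, moves and returning $\xi$-paths of
the given $n$-bounded strategy. All conditions hold. A finite trail gives a
$\xi$-path of at least the same weight, so no branch is bad. Following this
labelling is a winning strategy for $\exists$.

For (2), the matches consistent with her strategy form a labelled tree $\T'$,
and the projection $(\T')\sym\to\T\sym$ is a bounded morphism. By (L1), (E1)
and the demands, the labels describe a strategy $\sigma$ for $\theta$ on
$(\T')\sym$ that covers the root. By Lemma~\ref{lem.image} it suffices to
bound $\sigma$ in terms of $N$ and $\theta$.

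\claim{1} The weights of trails along paths of $\T'$ are so bounded.

Suppose that $R$ nodes on a trail have the same state and the same atom, with
bit $1$. Repeating the stretch between any two of them forever gives a bad
sequence. So the largest priority on that stretch is odd.

These nodes delimit $R-1$ segments. In any block of consecutive segments the
largest priority is odd, so it occurs at most $N$ times. Deleting the segments
that contain it leaves at most $N+1$ blocks. By induction, $R\le(N+1)^k$,
where $k$ is the number of priorities. The claim follows by the pigeonhole
principle.

\claim{2} A $\xi$-path from a node to a descendant yields an outward trail
along the tree path between them, with the same end formulas. If the path has
positive weight, so does the trail. The same holds for paths to an ancestor
and inward trails.

A $\xi$-path that begins and ends at one node is recorded by an atom there,
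with the correct bit. This follows from (L2) and (E2) by induction on its
length. In the general case, cut the path at its last visits to the successive
nodes between its two ends.

\claim{3} The weights of $\xi$-paths in $\sigma$ are bounded in terms of $N$
and $\theta$.

Let $P$ be a finite $\xi$-path of weight $W\geq1$. By Claim~2 and (L2), cycles
in $P$ have weight $0$. So we may assume that $P$ repeats no position. Its
marked moves then occur at $W$ different nodes, which we call marked. Moreover,
$P$ visits at most $d=|\theta|+1$ children of any node.

Let $u_0$ be the visited node nearest to the root. Let $u_{i+1}$ be a child of
$u_i$ whose subtree has the most marked nodes, and stop when no child has any.
The \emph{level} of a visited node is the largest $i$ such that it lies in the
subtree of $u_i$. Let $w_i$ count the marked nodes in that subtree. Then
$w_i\le d\,w_{i+1}+1$, and $w_i=w_{i+1}$ if no marked node has level $i$.
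Hence $W\le(d+1)^L$, where $L$ is the number of levels of marked nodes.

By the Erd\H{o}s--Szekeres theorem, $P$ makes $R\ge\sqrt L$ marked moves whose
levels $i_1,\dots,i_R$ are strictly monotone. Between the moves numbered $j$
and $j+1$ it visits $u_{\max(i_j,i_{j+1})}$. Cutting $P$ at these visits gives
$R-2$ consecutive pieces of positive weight. They all go to descendants or all
go to ancestors. Apply Claim~2 to each piece, and compose the atoms where the
pieces meet. This gives a trail of weight at least $(R-2)/2$. So Claim~1
bounds $R$, and hence $L$ and $W$.
\end{proof}

\section{Reading paths backwards}

Fix an automaton $\A$. In a loose model $\G$, the \emph{type} $\tau(v)$ of a
point is the set of states $q$ such that $\exists$ wins from $(q,v)$. For each
$\tau\subseteq Q$, let $\beta_\tau$ be a formula that defines the points of
type $\tau$ in all loose models.

A \emph{history} is a sequence $v_0a_1v_1\cdots a_lv_l$ with
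$v_iR_{a_i}v_{i-1}$ for all $i$. It is thus a path of $\G$ read backwards. A
\emph{run} on it is a sequence $q_0\cdots q_l$ with $q_i\in\tau(v_i)$ and
$(q_{i-1},\breve a_i,q_i)\in\delta$. The cost of the run is that of
$\Omega(q_1)\cdots\Omega(q_l)$. This section proves the following.

\begin{proposition}\label{prop.hist}
There is a finite set $\Gamma(\A)$ of converse laws with the following
property. For every finite loose model $\G$ in which $\Gamma(\A)$ holds, there
is an $N$ such that every history $v_0\cdots v_l$ has, for every
$q\in\tau(v_0)$, a run from $q$ of cost at most $N$.
\end{proposition}

The bound $N$ may depend on $\G$, but the laws may not.

\subsection{Factorising histories}

A \emph{profile} is a triple $(q,k,q')$ with $k$ a priority. The profile of a
run with $l\ge1$ is $(q_0,\max_{i\ge1}\Omega(q_i),q_l)$. Profiles with
matching states multiply by
$(q,k,q')(q',k',q'')=(q,\max(k,k'),q'')$. Let $S$ be the finite semigroup of
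all sets of profiles, ordered by inclusion. For an idempotent $e\in S$ put
\[
E(e)=\{(q,k,q)\in e\mid k\text{ even}\},\qquad e^\sharp=e\,E(e)\,e .
\]

An \emph{$n$-computation} for a non-empty word over $S$ is an ordered tree
with values in $S$, whose leaves spell the word. Each inner node is of one of
three kinds:
\begin{itemize}
\item it has two children, and its value is the product of theirs;
\item it has between $2$ and $n$ children with the same idempotent value $e$,
and its value is $e$;
\item it has more than $n$ children with the same idempotent value $e$, and
its value is $e^\sharp$.
\end{itemize}

\begin{fact}[Colcombet~\cite{Col13}]\label{fact.col}
Let $S$ be a finite ordered semigroup with a monotone map $\sharp$ from
idempotents to idempotents. Suppose that $e^\sharp\le e$, that
$(e^\sharp)^\sharp=e^\sharp$, and that $(st)^\sharp=s(ts)^\sharp t$ whenever
$st$ and $ts$ are idempotent. Then there is an $H$ such that, for all $n\ge2$,
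every non-empty word over $S$ has an $n$-computation of height at most $H$.
\end{fact}

Our semigroup meets these conditions. The members of $E(e)$ are idempotent
profiles, so $E(e)\subseteq e^\sharp\subseteq e$. It follows that $e^\sharp$
is idempotent, that $E(e^\sharp)=E(e)$, and that
$(e^\sharp)^\sharp=e^\sharp$. Monotonicity is clear.

If $\alpha\beta\in E(st)$ with $\alpha\in s$ and $\beta\in t$, then
$\beta\alpha\in E(ts)$ and $\alpha\beta=\alpha(\beta\alpha)\beta$. Hence
$(st)^\sharp\subseteq s(ts)^\sharp t$. By symmetry,
$s(ts)^\sharp t\subseteq st(st)^\sharp st=(st)^\sharp$. We fix $H$ as in
Fact~\ref{fact.col}.

For types $\tau,\tau'$ and an action $a$, put
\begin{multline*}
m(\tau,a,\tau')=\{(q,\Omega(q'),q')\mid\\
q\in\tau,\ q'\in\tau',\ (q,\breve a,q')\in\delta\}.
\end{multline*}
We regard a history as the word over $S$ whose $i$-th letter is
$m(\tau(v_{i-1}),a_i,\tau(v_i))$.

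\begin{lemma}\label{lem.realise}
Suppose that a history has an $n$-computation of height at most $j$ and value
$m$, where $n\ge2$. Then every profile in $m$ is the profile of a run of cost
at most $n^j$.
\end{lemma}
\begin{proof}
We use induction on $j$. Leaves are immediate, and the first two kinds of
nodes follow from subadditivity.

At a node of the third kind, write the profile as $\alpha\gamma\beta$ with
$\alpha,\beta\in e$ and $\gamma\in E(e)$. Realise $\alpha$ on the first child,
$\beta$ on the last, and $\gamma$ on all the others. Let $k$ be odd. If $k$
exceeds the priority of $\gamma$, then it occurs only on the first and last
child. Otherwise, a factor with no priority above $k$ contains no middle child
entirely, so it meets at most two children. Thus the cost at most doubles.
\end{proof}

\subsection{Programs for histories}

For $m\in S$, let $\pi_{0,m}$ be the sum of the programs
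$\beta_{\tau'}?;a;\beta_\tau?$ with $m(\tau,a,\tau')=m$. An empty sum is
$\bot?$. Let $\pi_{j+1,m}$ be the sum of $\pi_{j,m}$ and the following
programs:
\begin{itemize}
\item $\pi_{j,m_2};\pi_{j,m_1}$, whenever $m_1m_2=m$;
\item $\pi_{j,m};\pi_{j,m}^*$, if $m$ is idempotent;
\item $\pi_{j,e}^\sharp;\pi_{j,e}^*$, for each idempotent $e$ with
$e^\sharp=m$.
\end{itemize}
These programs depend only on $\A$. In the next two lemmas, $\G$ is any finite
loose model and $n=|\G|+1$.

\begin{lemma}\label{lem.forward}
If $v_0\cdots v_l$ has an $n$-computation of height at most $j$ and value $m$,
then $v_l\in\F_{\pi_{j,m}}\{v_0\}$.
\end{lemma}
\begin{proof}
We use induction on $j$. Only nodes of the third kind need an argument. Put
$\pi=\pi_{j-1,e}$. Let $v_0=u_0,\dots,u_r=v_l$ be the points delimiting the
children, so that $u_i\in\F_\pi\{u_{i-1}\}$ for all $i\ge1$.

As $r>|\G|$, there are $i<i'$ with $u_i=u_{i'}$. The set
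$Y=\{u_{i+1},\dots,u_r\}$ is then included in
$\F_{\pi^*}\{v_0\}\cap\F_\pi Y$. Hence
$v_l\in\F_{\pi^\sharp}\F_{\pi^*}\{v_0\}$.
\end{proof}

\begin{lemma}\label{lem.backward}
If $\B_{\pi_{j,m}}\top$ is true at $v$, then for each $q\in\tau(v)$ the set
$m$ contains a profile starting in $q$.
\end{lemma}
\begin{proof}
Fix a positional strategy for $\exists$ that wins from all her winning
positions. Given $q\in\tau(v)$ and a non-empty path from $v$, let $\forall$
pick the edges of this path. Her answers determine a profile, and the match
ends in a winning position.

Let $\Phi_mX$ be the set of points $v$ such that, for every $q\in\tau(v)$,
some non-empty path from $v$ to $X$ determines a profile in $m$. These
operators are monotone, and
\[
\Phi_m\Phi_{m'}X\subseteq\Phi_{mm'}X .
\]
It suffices to prove $\B_{\pi_{j,m}}X\subseteq\Phi_mX$ for all $X$. We use
induction on $j$.

A summand of $\pi_{0,m}$ sends $X$ to the set of points of type $\tau$ that
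have an $\breve a$-successor of type $\tau'$ in $X$. This edge is the required
path. Summands $\pi_{j,m_2};\pi_{j,m_1}$ are handled by the displayed
inclusion.

Now let $e$ be idempotent and $\pi=\pi_{j,e}$. The set $X\cup\Phi_eX$ is
closed under $\Phi_e$, so $\B_{\pi^*}X\subseteq X\cup\Phi_eX$. This handles
$\pi;\pi^*$. As $ee^\sharp=e^\sharp$, for $\pi^\sharp;\pi^*$ it remains to
show that $Y:=\B_{\pi^\sharp}X$ is included in $\Phi_{e^\sharp}X$. We have
\[
Y\subseteq\Phi_eY\quad\text{and}\quad Y\subseteq X\cup\Phi_eX .
\]
Let $v\in Y$ and $q\in\tau(v)$. The first inclusion gives an infinite match
from $(q,v)$, cut into non-empty pieces that end in $Y$ and have profiles in
$e$. Two pieces end in the same position. Since $\forall$ could repeat the
loop between them forever, its largest priority is even. So its profile lies
in $E(e)$.

Follow the match to this position and go round the loop twice. If the point
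reached is not in $X$, continue to $X$ by the second inclusion. The resulting
profile lies in $eE(e)e=e^\sharp$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop.hist}]
Let $\Gamma(\A)$ consist of the laws $\top\to\neg\F_\pi\neg\B_\pi\top$ for
$\pi=\pi_{H,m}$ and $m\in S$. Suppose that they hold in $\G$. Put $n=|\G|+1$
and $N=n^H$.

Histories with $l=0$ are trivial. Any other history has an $n$-computation of
height at most $H$. Let $m$ be its value, and put $\pi=\pi_{H,m}$. By
Lemma~\ref{lem.forward}, $v_l\in\F_\pi\{v_0\}$. If $\B_\pi\top$ were false at
$v_0$, the law for $\pi$ would therefore fail at $v_l$. So by
Lemma~\ref{lem.backward}, $m$ contains a profile starting in $q$.
Lemma~\ref{lem.realise} provides the run.
\end{proof}

\section{Completeness}

\begin{proposition}\label{prop.main}
For every formula $\phi$ there is a finite set $\Gamma(\phi)$ of converse laws
with the following property. Suppose that $\Gamma(\phi)$ holds in a finite
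loose model $\G$, and let $X=\sem\phi^\G$. Then some bounded strategy for
$\phi$ on $\widehat\G$ covers $\widehat X$.
\end{proposition}
\begin{proof}
We use induction on $\phi$. Note that converse laws are closed under
substitution.

\emph{Boolean cases.} Constants and literals need no laws. For $\lor$ and
$\land$, take the union of the two sets of laws. Take the union of the two
strategies and add the first moves.

\emph{Modal cases.} For $\dia a\psi$, use $\Gamma(\psi)$ and move to a
suitable child. For $[a]\psi$, add the law
$\neg\psi\to[\breve a]\dia a\neg\psi$ to $\Gamma(\psi)$. Let $t$ lie over a
point $v$ where $[a]\psi$ is true. Its $a$-children lie over $\sem\psi^\G$.
Suppose that its parent is an $a$-successor of $t$ in $\widehat\G$, and lies
over $u$. Then $uR_{\breve a}v$ in $\G$, so the added law makes $\psi$ true at
$u$. Thus every first move leads into the strategy for $\psi$.

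\emph{The case $\phi=\nu x.\psi$.} Put $\Gamma(\phi)=\Gamma(\psi)[\phi/x]$.
Apply the induction hypothesis to $\G$ with $x$ interpreted as $X$. It gives a
bounded strategy for $\psi$ that covers $\widehat X$ and reaches $x$ only at
nodes of $\widehat X$. Add the moves from $x$ to $\phi$ and from $\phi$ to
$\psi$. These lie within no $\mu$-subformula, so the strategy stays bounded.

\emph{The case $\phi=\mu x.\psi$.} Let $\zeta$ be a formula defining
acceptance by $\A_\phi$, and put
\[
\Gamma(\phi)=\Gamma(\psi)[\zeta/x]\cup\Gamma(\A_\phi),\qquad Z=\sem\zeta^\G .
\]
The two claims below finish the proof.

\claim{1} Some bounded strategy $\sigma$ for $\phi$ covers $\widehat Z$.

Let $t\in\widehat Z$. Let $t=t_0,\dots,t_l$ be the path from $t$ to the root
of its tree. It lies over a history $v_0a_1v_1\cdots a_lv_l$. Reverse the
edges between these nodes, replacing each $a_i$ by $\breve a_i$. This gives a
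tree $\T$ with root $t$, and $\T\sym$ is the component of $t$ in $\widehat\G$.

As $v_0\in Z$, its type contains an initial state.
Proposition~\ref{prop.hist} gives a run $q_0\cdots q_l$ from this state, of
cost at most $N$. Fix a positional winning strategy for $\exists$ on $\G$. On
$\T$ she plays as follows. At $(q_i,t_i)$ she answers the edge to $t_{i+1}$
with $q_{i+1}$. She answers every other edge, and every demand, as she would
at $(q_i,v_i)$ in $\G$. For a demand she selects a child off the path, which
exists because every edge was unravelled twice. After that she keeps copying
her strategy on $\G$.

This strategy wins, with cost at most $1+N+|Q|\cdot|\G|$. The bound does not
depend on $t$. So the claim follows from Proposition~\ref{prop.aut}(2) and
Lemma~\ref{lem.image}.

\claim{2} $X\subseteq Z$.

Put $Z'=\sem{\psi[\zeta/x]}^\G$. It suffices to show $Z'\subseteq Z$. Apply
the induction hypothesis with $x$ interpreted as $Z$. It gives a bounded
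strategy $\sigma'$ for $\psi$ that covers $\widehat{Z'}$ and reaches $x$ only
at nodes of $\widehat Z$.

Form a strategy for $\phi$ from the positions of $\sigma$, those of $\sigma'$,
and the positions $(\phi,t)$ with $t\in\widehat{Z'}$. At positions of
$\sigma$, use the moves of $\sigma$. Elsewhere use the moves of $\sigma'$ and
the forced moves from $\phi$ and $x$. A move from $x$ always leads into
$\sigma$, and $\sigma$ is never left. So the weights are at most one more than
the sum of the bounds for $\sigma$ and $\sigma'$.

For $v\in Z'$ this bounded strategy covers the root of $\T_v\sym$. By
Proposition~\ref{prop.aut}(1), $\zeta$ is true at the root of $\T_v$. By
bisimulation invariance, $v\in Z$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.complete}]
Soundness is Lemma~\ref{lem.sound}. Suppose that $\neg\phi$ is not derivable
in $\KS$. By Fact~\ref{fact.wal}, $\phi$ is true somewhere in a finite loose
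model in which $\Gamma(\phi)$ holds. By Proposition~\ref{prop.main} and
Lemma~\ref{lem.finite}, $\phi$ is true somewhere in a finite model.
\end{proof}

\section{No finite axiomatisation}

Fix $h\ge0$ and an action $a$. We consider directed graphs whose points have
colours in $\{1,\dots,h+1\}$. Such a graph is a model: $R_a$ is the edge
relation, $R_{\breve a}$ is its converse, and $p_i$ is true at the points of
colour $i$. All other actions and letters are empty.

\subsection{The model}

\begin{definition}
A \emph{tower of height $k$} is a chain $C_1\subseteq\dots\subseteq C_k$ of
sets of points such that each $C_i$ induces a strongly connected graph with at
least one edge and has exactly the colours $1,\dots,i$. Its \emph{top} is
$C_k$. A \emph{cell} is a finite non-empty graph with no tower of height
$h+1$.

List disjoint cells $K_0,K_1,\dots$ so that each isomorphism type occurs
infinitely often. The model $\M_h$ is their union, with an additional edge
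from every point of $K_i$ to every point of $K_j$ whenever $i<j$.
\end{definition}

In $\M_h$ every point has successors of all colours, and is reachable from
only finitely many points. Every strongly connected set lies in one cell, so
$\M_h$ has no tower of height $h+1$.

Define $\kappa_0=\top?$, and for $i\ge1$ put
\[
\lambda_i=a;p_i?;\kappa_{i-1},\qquad\kappa_i=\lambda_i^\sharp .
\]
The program $\kappa_i$ has height $i$.

\begin{lemma}\label{lem.fails}
The converse law for $\kappa_{h+1}$ and $\top$ fails in $\M_h$.
\end{lemma}
\begin{proof}
By induction, $\F_{\kappa_i}\top$ holds in $\M_h$ for all $i\le h+1$. So it
suffices to show that $\B_{\kappa_{h+1}}\top$ is true nowhere. Call a directed
path an \emph{$i$-path} if all its points after the first have colour at most
$i$. We prove the following by induction on $i\ge1$:
\begin{quote}
if $u\in\B_{\kappa_i}X$, then some $i$-path from $X$ to $u$ meets the top of a
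tower of height $i$.
\end{quote}

We have $\B_{\lambda_i}\phi=\B_{\kappa_{i-1}}(p_i\land\dia{\breve a}\phi)$. So
each point of $\B_{\lambda_i}X$ is reached from $X$ by a non-empty $i$-path
whose second point has colour $i$. If $i>1$, this path can be chosen to meet
the top of a tower of height $i-1$.

Let $u\in Y:=\B_{\kappa_i}X$. As $Y\subseteq\B_{\lambda_i}Y$, there are points
$u=u_0,u_1,\dots$ of $Y$ with such a path from each $u_{j+1}$ to $u_j$. All of
them reach $u$, so $u_j=u_l$ for some $j<l$. The closed path from $u_l$ to
$u_j$ contains colour $i$ and no larger colour. Together with the top of the
tower that it meets if $i>1$, it forms the top of a tower of height $i$.
Finally $u_j\in\B_{\lambda_i^*}X$, so there is an $i$-path from $X$ through
$u_j$ to $u$.
\end{proof}

Call a subset of $\M_h$ \emph{simple} if, with finitely many exceptions,
membership depends only on colour.

\begin{lemma}\label{lem.simple}
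Every formula defines a simple subset of $\M_h$.
\end{lemma}
\begin{proof}
Let $X$ be any set of points. Then $\dia aX$ is everything if $X$ is infinite,
and is finite otherwise. The set $\dia{\breve a}X$ is cofinite unless $X$ is
empty. So every formula $\dia b\psi$ defines a finite or cofinite set. Every
formula is equivalent to a guarded one~\cite{Koz83}. By unfolding, it is
therefore equivalent to a Boolean combination of letters and formulas
$\dia b\psi$.
\end{proof}

\subsection{The laws of height at most $h$}

We refine the soundness proof by recording the shape of its witnesses.

\begin{definition}
A \emph{spine} is a finite path of distinct coloured points, from a start to
an end, whose edges may point in either direction. It may be a single point.

A \emph{garland of depth $0$} is a spine. A \emph{garland of depth $k+1$} is a
spine with zero or more \emph{rings} attached at distinct interior points. A
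ring is a garland of depth $k$ with at least one edge, whose start and end are
both identified with the point of attachment. Every colour on the spine of a
ring must occur on the spine to which the ring is attached.
\end{definition}

Garlands of depth $k$ also have depth $k+1$, and they are closed under
concatenation.

\begin{lemma}\label{lem.garland}
A garland of depth $h$ has no tower of height $h+1$.
\end{lemma}
\begin{proof}
Every simple directed cycle is the spine of a ring. So a strongly connected
subgraph with an edge is a connected union of such spines. Two of these spines
meet only if one is attached to the other. Hence the union has a unique
outermost ring, and its colours are those on the spine of that ring.

Along a tower the colour sets increase strictly. So the outermost rings of its
members are strictly nested, and there are at most $h$ of them.
\end{proof}

In the rest of this subsection we read the tests of a program as given sets of
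points. Let $g$ be a graph homomorphism that maps each test into the
corresponding test. Induction on $\pi$ gives
\begin{equation}\label{eq.hom}
g[\F_\pi X]\subseteq\F_\pi\,g[X],\qquad g[\B_\pi X]\subseteq\B_\pi\,g[X].
\end{equation}
Indeed, preimages of prefixed points are prefixed points, and images of
postfixed points are postfixed points.

\begin{lemma}\label{lem.witness}
Let $\pi$ have height at most $k$, and let $u\in\F_\pi Y$ in a finite graph.
Then there are a garland $W$ of depth $k$, from $s$ to $t$, and a
colour-preserving homomorphism $g$ from $W$ to the graph, such that
\[
g(s)=u,\qquad g(t)\in Y,\qquad t\in\B_\pi\{s\}.
\]
The tests on $W$ are the preimages of the given tests.
\end{lemma}
\begin{proof}
We use induction on $\pi$, applying \eqref{eq.hom} whenever garlands are
glued. For an action take a single edge, and for a test take a single point.
Sums are immediate, and for a composition we concatenate. For $\pi^*$, the set
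of points $u$ that have a suitable garland contains $Y$. By concatenation it
is closed under $\F_\pi$.

Let $u\in Y':=\F_{\pi^\sharp}Y$. The induction hypothesis gives points
$u=u_0,u_1,\dots$ of $Y'\subseteq Y$ and garlands $W_i$ of depth $k-1$ for
$\pi$, with ends over $u_i$ and $u_{i+1}$. Choose $j<l$ with $u_j=u_l$, and
put $U=W_j\cdots W_{l-1}$. Let $W$ be the concatenation
\[
W_0\cdots W_{j-1}\,U\,U,
\]
with a third copy of $U$ attached as a ring between the two displayed copies.
Omit the ring if $U$ is a single point. Otherwise the point of attachment is
interior and carries no other ring, and the condition on colours holds. So $W$
is a garland of depth $k$.

Let $J$ consist of the ends of the pieces $W_i$ in the ring and in the last
copy of $U$. Then $J\subseteq\B_{\pi^*}\{s\}\cap\B_\pi J$. As $t\in J$, we get
$t\in\B_{\pi^\sharp}\{s\}$.
\end{proof}

\begin{proposition}\label{prop.holds}
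All converse laws of height at most $h$ hold in $\M_h$.
\end{proposition}
\begin{proof}
Suppose that the law for $\pi$ and $\phi$ fails at $u$. Put $X=\sem\phi$, and
let $Y$ be the complement of $\B_\pi X$. Then $u\in X\cap\F_\pi Y$. By
Lemma~\ref{lem.simple}, there is a union $L=K_0\cup\dots\cup K_n$ outside
which membership of $X$, of $Y$ and of each test of $\pi$ depends only on
colour.

Let $c$ be the quotient map that fixes $L$ and identifies the points outside
$L$ that have the same colour. The quotient is a finite graph, and no edge
enters $L$ from outside. By \eqref{eq.hom}, $c(u)\in\F_\pi\,c[Y]$. Take
$W,s,t$ and $g$ from Lemma~\ref{lem.witness}, with $k=h$.

By Lemma~\ref{lem.garland}, the points of $W$ that $g$ maps outside $L$ induce
a cell, if there are any. Map them isomorphically onto some $K_i$ with $i>n$,
and map the other points as $g$ does. All edges from $L$ to $K_i$ are present
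in $\M_h$. So this defines a homomorphism $g':W\to\M_h$ with $c\circ g'=g$.

By the choice of $L$, the map $g'$ preserves the tests, $g'(s)\in X$ and
$g'(t)\in Y$. But \eqref{eq.hom} gives $g'(t)\in\B_\pi X$, a contradiction.
\end{proof}

\subsection{Axiom schemes}

A \emph{scheme} is a formula over some finite set of actions with converses,
which serve as program variables. An \emph{instance} is obtained by
substituting formulas for its free letters and regular programs over $\Act$
for its actions. Converse actions must receive converse programs.

If all instances of a scheme are finitely valid, then so is the scheme itself.
To see this, take a finite model for its language and choose one action $b$
from each converse pair. Replace each $b$-edge by an $a$-path of length two,
whose midpoint is marked by a fresh letter $r_b$. At the original points, the
scheme has the same truth value as its instance under $b\mapsto a;r_b?;a$.

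\begin{proof}[Proof of Theorem~\ref{thm.nonfinite}]
By Proposition~\ref{prop.holds}, all theorems of $\KS_h$ hold in $\M_h$. By
Lemma~\ref{lem.fails}, an axiom of $\KS_{h+1}$ does not. This proves (1).

The usual converse axioms and all instances of path reversal hold in $\M_1$,
which refutes a finitely valid formula. This proves (2).

For (3), consider finitely many schemes all of whose instances are finitely
valid. Apply Theorem~\ref{thm.complete} to the language of these schemes.
Their derivations use finitely many laws, so there is an $h$ such that all the
schemes are derivable in $\KS_h$.

Take an instance of one of them. Interpret each letter and action of the
scheme by the set or relation that its substitute defines in $\M_h$. This
gives a model $\M'$ on the same points. Substituting regular programs for
actions does not increase height. So by Proposition~\ref{prop.holds}, all
converse laws of height at most $h$ hold in $\M'$. Therefore the scheme holds
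in $\M'$, which means that the instance holds in $\M_h$.

It follows that everything derivable in $\Koz$ from the instances holds in
$\M_h$. By Lemmas~\ref{lem.sound} and~\ref{lem.fails}, some finitely valid
formula is not derivable.
\end{proof}

\section{Conclusions and Questions}

Over finite models, the two-way $\mu$-calculus is axiomatised by Kozen's
system and the converse laws for programs with $\sharp$. These laws cannot be
replaced by finitely many axiom schemes. We have not addressed the following
questions.
\begin{enumerate}
\item What height is needed to derive a finitely valid formula of a given
size? Is it bounded in terms of the alternation depth alone?
\item Finite satisfiability for guarded fixpoint logic reduces to that for
two-way automata~\cite{BB12}. Does our hierarchy remain strict when
derivations may use fixpoints of higher arity?
\item Over finite models, is the two-way $\mu$-calculus the fragment of
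monadic second-order logic invariant under two-way bisimulation? Pflueger,
Marti \& Kostylev~\cite{PMK24} prove the corresponding statement for
parameter-free monadic least fixpoint logic.
\end{enumerate}

\begin{thebibliography}{99}
\bibitem{AELMV} B.~Afshari, S.~Enqvist, G.~E. Leigh, J.~Marti and Y.~Venema,
``Proof systems for two-way modal $\mu$-calculus,'' \emph{J. Symb. Log.},
published online 2023.
\bibitem{AJL19} B.~Afshari, G.~J\"ager and G.~E. Leigh, ``An infinitary
treatment of full mu-calculus,'' in \emph{WoLLIC}, 2019.
\bibitem{BB12} V.~B\'ar\'any and M.~Boja\'nczyk, ``Finite satisfiability for
guarded fixpoint logic,'' arXiv:1104.2262.
\bibitem{BCKPV14} A.~Blumensath, T.~Colcombet, D.~Kuperberg, P.~Parys and
M.~Vanden Boom, ``Two-way cost automata and cost logics over infinite trees,''
in \emph{CSL-LICS}, 2014.
\bibitem{Boj02} M.~Boja\'nczyk, ``Two-way alternating automata and finite
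models,'' in \emph{ICALP}, LNCS 2380, 2002, pp.~833--844.
\bibitem{BW18} J.~Bradfield and I.~Walukiewicz, ``The mu-calculus and model
checking,'' in \emph{Handbook of Model Checking}, Springer, 2018.
\bibitem{Col13} T.~Colcombet, ``Regular cost functions, part I: logic and
algebra over words,'' \emph{Log. Methods Comput. Sci.}, vol.~9, no.~3, 2013.
\bibitem{CKV90} S.~S. Cosmadakis, P.~C. Kanellakis and M.~Y. Vardi,
``Polynomial-time implication problems for unary inclusion dependencies,''
\emph{J. ACM}, vol.~37, 1990.
\bibitem{Enq17} S.~Enqvist, ``Flat modal fixpoint logics with the converse
modality,'' arXiv:1710.04628.
\bibitem{ILS14} Y.~Ib\'a\~nez-Garc\'ia, C.~Lutz and T.~Schneider, ``Finite
model reasoning in Horn description logics,'' in \emph{KR}, 2014.
\bibitem{Kir05} D.~Kirsten, ``Distance desert automata and the star height
problem,'' \emph{RAIRO Theor. Inform. Appl.}, vol.~39, 2005.
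\bibitem{KV25} J.~Kloibhofer and Y.~Venema, ``Interpolation for the two-way
modal $\mu$-calculus,'' in \emph{LICS}, 2025.
\bibitem{Koz83} D.~Kozen, ``Results on the propositional $\mu$-calculus,''
\emph{Theor. Comput. Sci.}, vol.~27, pp.~333--354, 1983.
\bibitem{Koz88} D.~Kozen, ``A finite model theorem for the propositional
$\mu$-calculus,'' \emph{Studia Logica}, vol.~47, 1988.
\bibitem{PMK24} M.~Pflueger, J.~Marti and E.~V. Kostylev, ``A characterisation
theorem for two-way bisimulation-invariant monadic least fixpoint logic over
finite structures,'' in \emph{LICS}, 2024.
\bibitem{RV23} J.~Rooduijn and Y.~Venema, ``Focus-style proofs for the two-way
alternation-free $\mu$-calculus,'' in \emph{WoLLIC}, 2023.
\bibitem{SE89} R.~S. Streett and E.~A. Emerson, ``An automata theoretic
decision procedure for the propositional mu-calculus,'' \emph{Inf. Comput.},
vol.~81, 1989.
\bibitem{Tam26} K.~Tamura, ``Completeness of Kozen's axiomatisation of the
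hybrid $\mu$-calculus,'' arXiv:2612.32246.
\bibitem{Var98} M.~Y. Vardi, ``Reasoning about the past with two-way
automata,'' in \emph{ICALP}, LNCS 1443, 1998, pp.~628--641.
\bibitem{Wal00} I.~Walukiewicz, ``Completeness of Kozen's axiomatisation of
the propositional $\mu$-calculus,'' \emph{Inf. Comput.}, vol.~157, 2000.
\end{thebibliography}
\end{document}
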